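# Tight Linear Programming Lower Bounds for Min Sum Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min sum set cover* one orders the vertices of a hypergraph, and each hyperedge pays the position of its earliest vertex. On $r$-uniform hypergraphs the time-indexed linear program is known to be within a ratio of $(2r/(r+1))^2$ of the optimum, and within $2r/(r+1)$ if the hypergraph is also regular. We ask whether another linear program can do better. We allow any program whose feasible region depends only on $r$ and the number $N$ of vertices, with the hypergraph entering through the objective.

We show that for every $r\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that improving either ratio by $\varepsilon$ requires more than $\exp(N^\delta)$ inequalities. No complexity assumption is used. In this model the threshold for min sum vertex cover is therefore exactly $16/9$, and on regular graphs it is exactly $4/3$. For regular graphs we also show that $\delta$ must tend to $0$ with $\varepsilon$. The main tool is a lifting theorem whose hard instances use all of the variables.

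**Key Words.** Extended formulation, Integrality ratio, Min sum vertex cover, Lifting.

## 1. Introduction

Feige, Lovász and Tetali [9] approximated min sum vertex cover by rounding a time-indexed linear program. They conjectured that this program admits a better rounding, and suspected that semidefinite programming would do better still. On regular graphs they confirmed the suspicion: their linear program has ratio $4/3$, and a semidefinite program leads to a smaller ratio. This leaves open whether the obstacle is their particular program or linear programming itself. We show that, in the standard model of extended formulations, it is the latter. The same holds for hypergraphs of every fixed uniformity.

**Notation.** We write $[N]=\{1,\dots,N\}$. Hypergraphs are unweighted and have no repeated hyperedges. A hypergraph is *$r$-uniform* if its hyperedges have size $r$, and *$d$-regular* if each vertex lies in $d$ hyperedges.

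**Min sum set cover (mssc).** Let $H$ be a hypergraph on $[N]$. An *ordering* is a permutation $\sigma$ of $[N]$, and
$$\mathrm{cost}(H,\sigma)=\sum_{e\in H}\min_{v\in e}\sigma(v).$$
The least cost of an ordering is $\mathbf{opt}(H)$. The 2-uniform case is *min sum vertex cover* (**msvc**).

**Relaxations.** We use the model of [6], [7]. A *relaxation* for $r$-uniform **mssc** on $N$ vertices consists of a polyhedron $P$, a point $p_\sigma\in P$ for each ordering $\sigma$, and an affine function $w_H$ for each $r$-uniform $H$, such that $w_H(p_\sigma)=\mathrm{cost}(H,\sigma)$. Its *size* is the number of inequalities describing $P$. The dimension, the equations and the coefficients are unrestricted, and nothing needs to be efficiently computable.

Put $\mathbf{lp}(H)=\inf_{p\in P}w_H(p)$. The *ratio* of the relaxation on a class of nonempty hypergraphs is the largest value of $\mathbf{opt}(H)/\mathbf{lp}(H)$ in the class. It is infinite if some $\mathbf{lp}(H)$ is not positive. Some restriction on how $P$ depends on $H$ is necessary, since otherwise one inequality could state the optimum.

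**The time-indexed relaxation.** Take a doubly stochastic $N\times N$ matrix of variables $x_{vt}$. For every $r$-subset $e$ of $[N]$ and every $t\in[N]$, take a variable $y_{et}\in[0,1]$ subject to
$$y_{et}\ge1-\sum_{v\in e}\sum_{t'<t}x_{vt'}.$$
The objective is $w_H=\sum_{e\in H}\sum_t y_{et}$. This is the program of [9] written in our model, with the valid requirement that every vertex be scheduled exactly once. Its size is $O(N^{r+1})$.

### 1.1. Related Work

In [9] it is shown that the greedy algorithm approximates **mssc** within 4, and within $2r/(r+1)$ on regular $r$-uniform hypergraphs. It is also shown there that the ratios $4-\varepsilon$ and $2-\varepsilon$, respectively, are NP-hard to achieve when $r$ is large. Bansal, Batra, Farhadi and Tetali [1] proved that the time-indexed relaxation has ratio at most $16/9$ on graphs. Hettle, Gupta and Molzahn [12, Theorem 2] proved the bound $(2r/(r+1))^2$ for every $r\ge3$. Both papers give matching examples, which concern that one relaxation.

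For graphs, the published hardness results are far below these ratios. Stanković [16] proved Unique Games hardness within 1.0748, and within 1.0157 on regular graphs. In the other direction, regular graphs admit a 1.184-approximation based on semidefinite programming [5].

Lower bounds on the size of linear programs originate with Yannakakis [17]. For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer [7] showed how to *lift* a lower bound for the Sherali–Adams hierarchy to all linear programs of polynomial size. Kothari, Meka and Raghavendra [14] extended this to size $\exp(N^\delta)$. Reductions carry such bounds to vertex cover and other problems [4], [6]. See also [18] for recent exponential bounds in this model. We know of no earlier bound of this kind for **mssc** or **msvc**.

There is a specific difficulty in applying [7] or [14] here. Both hide a small hard instance on a vanishing fraction of the variables. Unused variables are harmless in constraint satisfaction, but in **msvc** they become isolated vertices, which take time to schedule. An optimal ordering puts them last. The orderings used in a lifting argument are fixed before the instance is hidden, so they cannot do this, and the gap is lost. We need instances that occupy essentially all the vertices.

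### 1.2. New Results

Our main result is that the ratios of [1] and [12] are optimal among all relaxations of polynomial size, and well beyond.

**THEOREM 1.** *For every $r\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $N$. Every relaxation for $r$-uniform **mssc** on $N$ vertices of size at most $\exp(N^\delta)$ has ratio at least*
$$\Big(\frac{2r}{r+1}\Big)^2-\varepsilon.$$
*In particular, the bound is $16/9-\varepsilon$ for **msvc**.*

**THEOREM 2.** *Let $r\ge2$.*

1. *The time-indexed relaxation has ratio at most $2r/(r+1)$ on regular $r$-uniform hypergraphs.*
2. *For every $\varepsilon>0$ there are $d$ and $\delta>0$ such that, for all sufficiently large $N$ divisible by $r^2$, every relaxation of size at most $\exp(N^\delta)$ has ratio at least $2r/(r+1)-\varepsilon$ on $d$-regular $r$-uniform hypergraphs with $N$ vertices.*

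The first part of Theorem 2 is implicit in [9]. The hypergraphs in Theorem 1 also have degrees bounded in terms of $r$ and $\varepsilon$. As $r$ grows, the two lower bounds approach the thresholds 4 and 2 of [9], now without a complexity assumption.

For $r=2$, Theorem 2 says that no relaxation of polynomial size matches the improvement over $4/3$ obtained in [9] by semidefinite programming. In this case the form of our size bound is best possible.

**THEOREM 3.** *For every $\alpha>0$ there is an $\varepsilon>0$ such that, for all sufficiently large $N$, some relaxation for **msvc** of size at most $\exp(N^\alpha)$ has ratio at most $4/3-\varepsilon$ on regular graphs.*

Theorem 3 is derived from a theorem of Hopkins, Schramm and Trevisan [13] on max cut. We do not prove its analogue for the ratio $16/9$.

Section 2 constructs regular hypergraphs that are covered slowly by every ordering, yet appear locally to have an almost perfect cover. Section 3 proves the lifting theorem, in which the variables are tiled by many small instances. Section 4 combines the two to prove Theorems 1 and 2. Theorem 3 is proved in Section 5.

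## 2. Regular Hypergraphs

Fix $r\ge2$ and let $\omega=e^{2\pi\sqrt{-1}/r}$. Let $X$ be a set of variables taking values in $\mathbb Z_r$. A *constraint* is a tuple $(v_0,\dots,v_{r-1})$ of distinct variables together with *shifts* $b_0,\dots,b_{r-1}\in\mathbb Z_r$. An assignment $y\in\mathbb Z_r^X$ *satisfies* it if the $r$ values $y_{v_j}-b_j$ are equal.

A system of constraints defines a hypergraph on $X\times\mathbb Z_r$. Each constraint contributes the $r$ disjoint hyperedges
$$\{(v_j,\;b_j+j+a):j\in\mathbb Z_r\},\qquad a\in\mathbb Z_r. \tag{1}$$
If $y$ satisfies the constraint, then each of these hyperedges contains exactly one of the vertices $(v_j,y_{v_j})$. If every variable is in $d$ constraints, and no two constraints have the same set of variables, then the hypergraph is $d$-regular and has $d|X|$ distinct hyperedges.

A *$k$-local distribution* is a family of probability distributions $\mu_S$ on $\mathbb Z_r^S$, one for each $S\subseteq X$ with $|S|\le k$, that is consistent under taking marginals. It is *balanced* if each single variable is uniform.

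**PROPOSITION 4.** *For every $\eta>0$ and integer $d\ge32r^3/\eta^2$ there is a $\delta_0\in(0,1]$ such that, for all sufficiently large $n$ divisible by $r$, some system of constraints on $n$ variables has the following properties.*

1. *Every variable is in exactly $d$ constraints, and no two constraints have the same set of variables.*
2. *Every set consisting of a fraction $u$ of the vertices of the hypergraph contains at least a fraction $u^r-\eta$ of the hyperedges.*
3. *There is a balanced $\lfloor n^{\delta_0}\rfloor$-local distribution under which the average probability of violating a constraint is at most $\eta$.*

Following Charikar, Makarychev and Makarychev [8], we obtain the local distribution from Gaussians whose correlations decay geometrically with distance. To see that these Gaussians exist we use the classical identity for nonbacktracking walks that underlies the Ihara–Bass formula [3].

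Suppose that each oriented edge of a graph carries a complex *gain* of modulus one, and that reversing the edge conjugates its gain. The gain of a walk is the product of the gains along it. If the graph has no cycle of length at most $2L$, then two vertices are joined by at most one nonbacktracking walk of length at most $L$. For $0<s<1$, define $G(u,v)$ to be $s^j$ times the gain of this walk, where $j$ is its length. Put $G(u,v)=0$ if there is no such walk. The matrix $G$ is Hermitian with unit diagonal.

**LEMMA 5.** *If $2k^3L^2s^L\le1-s$, then every principal submatrix of $G+(1-s)I$ of order at most $k$ is positive semidefinite.*

**PROOF.** Let $|S|\le k$. Work in the subgraph formed by $S$ and all paths of length at most $L$ between members of $S$. It has at most $Q=k^2L$ vertices, and $Qs^L\le1/2$. Let $D$ be its diagonal matrix of degrees. Let $A_j(u,v)$ be the total gain of its nonbacktracking walks of length $j$ from $u$ to $v$.

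When $iL<j\le(i+1)L$, such a walk is determined by its vertices at times $L,2L,\dots,iL$. Thus $|A_j(u,v)|\le Q^i$. It follows that $W(z)=\sum_{j\ge0}z^jA_j$ converges uniformly for $0\le z\le s$, and that for $u,v\in S$,
$$|W(s)(u,v)-G(u,v)|\le L\sum_{i\ge1}(Qs^L)^i\le2LQs^L. \tag{2}$$

Prepending an edge to a walk gives $A_1A_1=A_2+D$, and $A_1A_j=A_{j+1}+(D-I)A_{j-1}$ for $j\ge2$. Therefore
$$\big(I-zA_1+z^2(D-I)\big)\,W(z)=(1-z^2)I.$$
So the Hermitian matrix $W(z)$ is invertible throughout $[0,s]$. It is continuous in $z$ and $W(0)=I$, so $W(s)$ is positive definite. By (2), the restrictions of $W(s)$ and $G$ to $S$ differ in operator norm by at most $2kLQs^L\le1-s$. □

**PROOF OF PROPOSITION 4.** Take $d$ independent random permutations of the variables and cut each into $n/r$ consecutive tuples. Give each of the $dn$ places an independent uniform shift.

*Density.* Fix a set $U$ consisting of a fraction $u$ of the vertices. Each hyperedge is distributed as $r$ independent uniform vertices, conditioned on their variables being distinct. It therefore lies in $U$ with probability at least $u^r-r^2/n$.

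Reveal the places one at a time. Two outcomes at one place can be coupled by a transposition so that the final systems differ in at most two constraints, and hence in at most $2r$ hyperedges. By Azuma's inequality, the number of hyperedges in $U$ falls $\eta dn/2$ below its mean with probability at most
$$\exp\big(-\eta^2dn/(32r^2)\big)\le e^{-rn}.$$
There are $2^{rn}$ sets $U$. So with probability $1-o(1)$, property 2 holds with $\eta/2+o(1)$ in place of $\eta$.

*Short cycles.* Consider the bipartite incidence graph of variables and constraints. A cycle of length $2j$ is specified by $j$ variables and $j$ ordered pairs of places, each pair lying in one constraint. For $j\le n/4$, the expected number of such cycles is at most $n^j(dnr)^j(2/n)^{2j}=(4dr)^j$. Put $L=\lfloor\ln n/(2\ln(4dr))\rfloor$. The expected number of constraints on cycles of length at most $2L$ is $O(\sqrt n\log n)$. Fix an outcome in which this number is $o(n)$ and the density estimate holds.

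*Repetitions.* Suppose that a constraint $C$ has the same variables as another constraint. As degrees are bounded, there is a constraint $C'$ none of whose variables shares a constraint with a variable of $C$. Exchange the first variables of $C$ and $C'$. This preserves degrees, and neither new constraint repeats a set of variables. Repeated constraints lie on 4-cycles, so $o(n)$ exchanges remove all repetitions. Properties 1 and 2 now hold.

*The local distribution.* Call a constraint *exceptional* if it was altered or lay on a cycle of length at most $2L$. Delete the $o(n)$ exceptional constraints from the incidence graph. No cycle of length at most $2L$ remains. Give the edge from $v_j$ to its constraint the gain $\omega^{b_j}$.

Let $s<1$ be a constant chosen below. Since $s^L=n^{-\Omega(1)}$, Lemma 5 applies with $k=\lfloor n^{\delta_0}\rfloor$ for a suitable $\delta_0>0$. For a set $S$ of at most $k$ variables, let $(\zeta_v)_{v\in S}$ be a circularly symmetric complex Gaussian vector whose covariances $\mathbb E\,\zeta_u\overline{\zeta_v}$ are the entries of $G+(1-s)I$. Set $y_v=a$ when $\arg\zeta_v\in[2\pi a/r,\,2\pi(a+1)/r)$. These distributions are consistent and balanced.

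For a constraint that is not exceptional, the variables $\omega^{-b_j}\zeta_{v_j}$ have pairwise correlation $s^2/(2-s)$. The constraint is satisfied when they all lie in the same sector. The probability of this depends only on $r$ and $s$, and tends to 1 as $s\to1$. Choose $s$ so that it is at least $1-\eta/2$. The exceptional constraints add only $o(1)$ to the average probability of violation. □

## 3. Lifting with All Variables in Use

For $\alpha\in\mathbb Z_r^X$ let $\chi_\alpha(x)=\omega^{\sum_v\alpha_vx_v}$, and let $|\alpha|$ be the size of the support of $\alpha$. Every function on $\mathbb Z_r^X$ has an expansion $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$. Its *degree* is the largest $|\alpha|$ with $\hat f(\alpha)\ne0$. We write $\mathbb Ef$ for the uniform average.

A $k$-local distribution assigns an expectation to each $\chi_\alpha$ with $|\alpha|\le k$. By linearity it defines a functional $\widetilde{\mathbb E}$ on functions of degree at most $k$. On functions of at most $k$ variables this is a true expectation.

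Now let $X=[K]\times[M]$, and call $\{i\}\times[M]$ the $i$th *layer*. Suppose that $X$ is partitioned into *tiles*. A $k$-local distribution is *tiled* if it is balanced and, in every $\mu_S$, the parts of $S$ in different tiles are mutually independent.

A *placement* is a pair $\theta=(\pi,\xi)$, where $\pi$ is a permutation of $X$ preserving each layer and $\xi\in\mathbb Z_r^X$. It turns a local distribution of $y$ into a local distribution of $x$ by the substitution
$$x_v=y_{\pi(v)}+\xi_v. \tag{3}$$
We denote the resulting functional by $\widetilde{\mathbb E}_\theta$.

**THEOREM 6.** *Fix $r\ge2$, $K\ge1$ and $\eta>0$, and let $M$ be sufficiently large. Consider a tiled $k$-local distribution, where $1\le k\le M^{1/40}$ and every tile has size at most $M^{1/40}$. For each placement $\theta$, let $f_\theta:\mathbb Z_r^X\to[0,1]$ have degree at most $k$, and let $c_\theta\ge0$. Suppose that there are nonnegative functions $q_1,\dots,q_R$, with $R\le e^k$, such that every $f_\theta-c_\theta$ is a nonnegative linear combination of them. Then some placement satisfies*
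$$c_\theta\le\widetilde{\mathbb E}_\theta f_\theta+\eta.$$

As in [7], we look for one placement whose functional is almost nonnegative on all the $q_i$ that are not too concentrated. We borrow two further ideas. Fixing coordinates until the remaining ones are well spread comes from [11] and [14]. Playing a bound on low-degree Fourier weight against the probability that a random matching respects a set comes from the hidden matching problem [10].

Throughout the section put $T=M^{1/20}$. Extend $\widetilde{\mathbb E}_\theta$ to all functions by truncation:
$$\Lambda_\theta(q)=\sum_{|\alpha|\le k}\hat q(\alpha)\,\widetilde{\mathbb E}_\theta\chi_\alpha.$$
This is real when $q$ is real.

We use hypercontractivity in the following form [15, Chapter 10]. If $h$ is a real function of degree at most $\ell$ on a power of $\mathbb Z_r$, and $T\ge2$, then $\|h\|_T\le(rT)^{\ell/2}\|h\|_2$. Let $h$ be the part of degree at most $\ell$ of a function $g\ge0$. Hölder's inequality gives $\|h\|_2^2=\mathbb E\,hg\le\|h\|_T\|g\|_{T/(T-1)}$, and hence
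$$\Big(\sum_{|\alpha|\le\ell}|\hat g(\alpha)|^2\Big)^{1/2}\le(rT)^{\ell/2}\,(\mathbb Eg)^{1-1/T}(\max g)^{1/T}. \tag{4}$$

**LEMMA 7.** *In the setting of Theorem 6, let $0\le q\le e^T$ and $\mathbb Eq=1$. Then the fraction of placements with $\Lambda_\theta(q)<-\eta/2$ is less than $e^{-k}$.*

**PROOF.** Suppose that the set $\mathcal A$ of these placements has density at least $e^{-k}$. We shall find a nonempty subset of $\mathcal A$ on which the average of $\Lambda_\theta(q)$ exceeds $-\eta/2$, which is a contradiction.

*Step 1: fixing a few variables.* For $J\subseteq X$ write $\theta|_J=(\pi(v),\xi_v)_{v\in J}$. Choose a set $J$ with $|J|\le2k$, and a value $\theta^*$, so as to maximize
$$M^{0.9|J|}\Pr_{\theta\in\mathcal A}\big[\theta|_J=\theta^*\big].$$
The empty set shows that the maximum is at least 1. A uniformly random placement extends $\theta^*$ with probability at most $(r(M-2k))^{-|J|}\le M^{-|J|}$. Hence $1\le e^kM^{-0.1|J|}$, and so $|J|\le k/2$ for large $M$.

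Let $\mathcal B$ consist of the members of $\mathcal A$ that extend $\theta^*$. Its density among all placements is at least $e^{-k}M^{-k}\ge e^{-T}$. From now on $\theta=(\pi,\xi)$ is uniform in $\mathcal B$. By maximality, for every $S\subseteq X\setminus J$ with $|S|\le k$ and every value $\theta'$,
$$\Pr\big[\theta|_S=\theta'\big]\le M^{-0.9|S|}. \tag{5}$$

*Step 2: the other variables rarely share a tile.* Call such a set $S$ *tied* if for every $v\in S$ there is another $u\in S\cup J$ with $\pi(u)$ and $\pi(v)$ in the same tile. Let $|S|=\ell$. We count the values of $\theta|_S$ that make $S$ tied.

For each tile that meets $\pi(S)$ but not $\pi(J)$, call one of the variables sent there a leader. Each such tile receives at least two members of $S$, so there are at most $\ell/2$ leaders. There are at most $2^\ell$ choices for the set of leaders, and at most $M^{\ell/2}$ for their images. Every other member of $S$ goes to one of at most $|J|+\ell/2\le k$ known tiles, so it has at most $M^{1/20}$ possible images. There are $r^\ell$ choices for $\xi$ on $S$. By (5), for large $M$,
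$$\Pr[S\text{ is tied}]\le\big(2rM^{0.5+0.05-0.9}\big)^\ell\le M^{-\ell/3}. \tag{6}$$

*Step 3: cancellation from $\xi$.* Put
$$\psi(\alpha)=\Big(\mathbb E_\pi\big|\mathbb E[\chi_\alpha(\xi)\mid\pi]\big|^2\Big)^{1/2}.$$
Let $a(\pi)$ be the fraction of vectors $\xi$ with $(\pi,\xi)\in\mathcal B$. Given $\pi$, the density of $\xi$ has mean 1 and maximum $1/a(\pi)$. The probability of $\pi$ is proportional to $a(\pi)$. So $\mathbb E_\pi[1/a(\pi)]$ is at most the reciprocal of the density of $\mathcal B$, and hence at most $e^T$. Apply (4) to each conditional density, square, and average using Jensen's inequality. This gives
$$\Big(\sum_{|\alpha|\le\ell}\psi(\alpha)^2\Big)^{1/2}\le e\,(rT)^{\ell/2}. \tag{7}$$

Suppose that a function $\phi(\pi)$ has modulus at most 1 and vanishes unless $S$ is tied. Then (6) and the Cauchy–Schwarz inequality give
$$\big|\mathbb E_\theta[\chi_\alpha(\xi)\phi(\pi)]\big|\le M^{-|S|/6}\,\psi(\alpha). \tag{8}$$

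Write each $\alpha$ as $\beta+\gamma$, with $\beta$ supported in $J$ and $\gamma$ supported outside $J$. We split $\Lambda_\theta(q)$ according to $|\gamma|$. Put $\kappa=rTM^{-1/12}=rM^{-1/30}$, which tends to 0.

*Step 4: terms with $|\gamma|>k/2$.* By (3), $\widetilde{\mathbb E}_\theta\chi_\alpha=\chi_\alpha(\xi)\phi(\pi)$ for a function $\phi$, depending on $\alpha$, with $|\phi|\le1$. If the support of $\gamma$ is not tied, then for one of its members $v$ the variable $y_{\pi(v)}$ is uniform and independent of all the other variables involved. In that case $\phi(\pi)=0$. So (8) applies. By (4), (7) and Cauchy–Schwarz, these terms contribute to $\mathbb E_\theta\Lambda_\theta(q)$ an amount of modulus at most
$$M^{-k/12}\sum_{|\alpha|\le k}|\hat q(\alpha)|\,\psi(\alpha)\le M^{-k/12}e^2(rT)^k=e^2\kappa^k\le8\kappa.$$

*Step 5: terms with $|\gamma|\le k/2$.* Since $|J|\le k/2$, all choices of $\beta$ survive the truncation. For $z\in\mathbb Z_r^J$, let $q_z$ be the restriction of $q$ to $x_J=z$. The local distribution $\mu^*$ of $x_J$ is determined by $\theta^*$, so it is the same for all $\theta\in\mathcal B$. Summing over $\beta$, the terms under consideration add up to
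$$\mathop{\mathbb E}_{z\sim\mu^*}\ \sum_{|\gamma|\le k/2}\hat q_z(\gamma)\;\widetilde{\mathbb E}_\theta[\chi_\gamma\mid x_J=z]. \tag{9}$$
Each conditional expectation here is a true one, since it involves at most $k$ variables.

Fix $z$ in the support of $\mu^*$. The term $\gamma=0$ equals $\mathbb Eq_z$. For $\gamma\ne0$, because $\xi$ is fixed on $J$, the conditional expectation again has the form $\chi_\gamma(\xi)\phi(\pi)$. As before, $|\phi|\le1$, and $\phi$ vanishes unless the support of $\gamma$ is tied.

Apply (4) to $q_z$, using $\max q_z\le e^T$ and $(\mathbb Eq_z)^{1-1/T}\le1+\mathbb Eq_z$. Together with (7) and (8), this shows that the average over $\theta$ of the terms with $|\gamma|=\ell\ge1$ has modulus at most
$$M^{-\ell/6}\,e^2(rT)^\ell\,(1+\mathbb Eq_z)\le e^2\kappa^\ell(1+\mathbb Eq_z).$$
For large $M$, the average over $\theta$ of the inner sum in (9) is therefore at least
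$$\mathbb Eq_z-15\kappa(1+\mathbb Eq_z)\ge-15\kappa.$$

Steps 4 and 5 give $\mathbb E_\theta\Lambda_\theta(q)\ge-23\kappa$. For large $M$ this exceeds $-\eta/2$. □

**PROOF OF THEOREM 6.** Discard any $q_i$ that is identically zero, and scale the others to have mean 1. Call $q_i$ *flat* if $\max q_i\le e^T$. By Lemma 7 and the union bound, some placement $\theta$ has $\Lambda_\theta(q_i)\ge-\eta/2$ for every flat $q_i$.

For this placement write $f_\theta-c_\theta=\sum_i\lambda_iq_i$ with $\lambda_i\ge0$. The left side is at most 1 everywhere. Averaging gives $\sum_i\lambda_i\le1$. Evaluating at a maximum point of $q_i$ gives $\lambda_i\le e^{-T}$ whenever $q_i$ is not flat. All Fourier coefficients of $q_i$ have modulus at most 1, so $|\Lambda_\theta(q_i)|\le(rKM)^k$. Therefore
$$\widetilde{\mathbb E}_\theta f_\theta-c_\theta=\sum_i\lambda_i\Lambda_\theta(q_i)\ge-\frac\eta2-e^ke^{-T}(rKM)^k.$$
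Since $k\le M^{1/40}$ and $T=M^{1/20}$, the right side is at least $-\eta$ for large $M$. □

## 4. Lower Bounds on the Ratio

We use one layer for Theorem 2 and many layers for Theorem 1. The degree in layer $i$ is proportional to $1/i^2$. These weights were used by Bar-Noy, Halldórsson and Kortsarz [2] against the greedy algorithm, and in [9] to pass from hardness 2 to hardness 4.

For $\tau\ge0$ define
$$F(\tau)=\min\Big\{\sum_{i=1}^K\frac{(1-t_i)^r}{i^2}\ :\ t_i\in[0,1],\ \sum_it_i\le\tau\Big\},$$
and put
$$U_K=\int_0^KF(\tau)\,d\tau,\qquad V_K=\frac1r\sum_{i=1}^K\frac{i-1/2}{i^2}.$$

**PROPOSITION 8.** *Fix $r\ge2$, $K\ge1$ and $\eta>0$. There is a $\delta>0$ such that, for all sufficiently large $N$, every relaxation for $r$-uniform **mssc** on $N$ vertices of size at most $\exp(N^\delta)$ has ratio at least*
$$\frac{U_K-2\eta K}{V_K+5\eta K}.$$
*If $K=1$ and $r^2$ divides $N$, this holds on $d$-regular hypergraphs, for some $d$ depending only on $r$ and $\eta$.*

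**PROOF.** *The instances.* Let $M$ be the largest multiple of $r$ with $rKM\le N$, and let $X=[K]\times[M]$. Identify $rKM$ of the vertices with $X\times\mathbb Z_r$. The remaining vertices, fewer than $r^2K$ of them, will be isolated. Fix $d$ so that each $d_i=d/i^2$, for $i\le K$, is an integer of size at least $32r^3/\eta^2$. Put $m=dM$.

Partition each layer into tiles whose sizes are multiples of $r$ between $\frac12M^{1/40}$ and $M^{1/40}$. On each tile of layer $i$ put a system of degree $d_i$ from Proposition 4. Let $H$ be the resulting hypergraph. Layer $i$ has $rM$ vertices and $m/i^2$ hyperedges. In all there are at most $2m$ hyperedges and at most $2m/r$ constraints. If $K=1$ and $r^2$ divides $N$, then $H$ is $d$-regular.

Let $\delta_0$ be the least of the $K$ exponents supplied by Proposition 4, and put $k=\lfloor(\frac12M^{1/40})^{\delta_0}\rfloor$. The product of the local distributions of the tiles is a tiled $k$-local distribution. With $\delta=\delta_0/50$ we have $k\ge\max(r,N^\delta)$ for large $N$.

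For a placement $\theta$, let $H_\theta$ be the image of $H$ under the bijection $(\pi(v),a)\mapsto(v,a+\xi_v)$. It is the hypergraph of the system obtained by the substitution (3).

*The optimum.* Suppose that a set contains a fraction $t_i$ of the vertices of layer $i$. By property 2 of Proposition 4 and the convexity of $u^r$, it misses at least a fraction $(1-t_i)^r-\eta$ of the hyperedges of that layer. So the first $j$ vertices of any ordering miss at least $m(F(j/(rM))-2\eta)$ hyperedges. The cost of an ordering is the sum, over $j\ge0$, of the number of hyperedges missed by its first $j$ vertices. Summing over $0\le j<rKM$, and using that $F$ is nonincreasing, we get
$$\mathbf{opt}(H_\theta)=\mathbf{opt}(H)\ge rmM\,(U_K-2\eta K). \tag{10}$$

*The orderings.* For $v=(i,j)\in X$ put $p(v)=(i-1)M+j$. Given $x\in\mathbb Z_r^X$, define
$$\sigma_x(v,a)=p(v)+KM\cdot\big((a-x_v)\bmod r\big),$$
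and put the isolated vertices last. This ordering starts with the vertices $(v,x_v)$, layer by layer. It does not depend on $\theta$.

The cover time of a hyperedge under $\sigma_x$ depends on only $r$ coordinates of $x$. Hence $g_\theta(x)=\mathrm{cost}(H_\theta,\sigma_x)$ has degree at most $r$. Its values lie between 0 and $B=2m\cdot rKM$.

Consider a constraint of the placed system, on variables $v_0,\dots,v_{r-1}$. If $x$ satisfies it, then its $r$ hyperedges cost $\sum_jp(v_j)$ in total, by the remark after (1). Otherwise they cost at most $r\cdot rKM$. Take expectations in the local distribution of these $r$ variables, and sum over the constraints. Each variable of layer $i$ is in $d_i$ constraints, so for every $\theta$,
$$\begin{aligned}\widetilde{\mathbb E}_\theta g_\theta&\le\sum_{i=1}^Kd_i\sum_{j=1}^M\big((i-1)M+j\big)+\eta\cdot\frac{2m}r\cdot r^2KM\\&\le rmM\,(V_K+2\eta K)+m.\end{aligned} \tag{11}$$

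*The relaxation.* Consider a relaxation with $R\le\exp(N^\delta)\le e^k$ inequalities. We may assume that every $\mathbf{lp}(H_\theta)$ is positive, as otherwise the ratio is infinite. Let $q_i(x)\ge0$ be the slack of the $i$th inequality at the point $p_{\sigma_x}$. By linear programming duality, as in [17], the function $g_\theta-\mathbf{lp}(H_\theta)$ is a nonnegative combination of $q_1,\dots,q_R$.

Apply Theorem 6 with $f_\theta=g_\theta/B$ and $c_\theta=\mathbf{lp}(H_\theta)/B$. By (11), for large $M$ it gives a placement with
$$\mathbf{lp}(H_\theta)\le\widetilde{\mathbb E}_\theta g_\theta+\eta B\le rmM\,(V_K+5\eta K).$$
Comparing with (10) completes the proof. □

**PROOF OF THEOREM 2.** For the first part, let $H$ be $d$-regular with $m=dN/r$ hyperedges. In the time-indexed relaxation, $\sum_{e\in H}y_{et}\ge m-d(t-1)$. Hence
$$\mathbf{lp}(H)\ge\sum_{j\ge0}\max(m-dj,\,0)\ge\frac{m^2}{2d}+\frac m2=\frac{m(N+r)}{2r}.$$
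A random ordering has expected cost $m(N+1)/(r+1)$, which gives the stated ratio.

For the second part, note that $U_1=1/(r+1)$ and $V_1=1/(2r)$. Apply Proposition 8 with $K=1$ and $\eta$ sufficiently small. □

For Theorem 1 it remains to estimate $U_K$.

**LEMMA 9.** $\displaystyle U_K\ge\frac{4r}{(r+1)^2}\ln K-4.$

**PROOF.** On the space $[K]\times[0,1]$, of total measure $K$, let $h(i,t)=r(1-t)^{r-1}/i^2$. Let $\nu(\lambda)$ be the measure of the set where $h>\lambda$. The sum $\sum_i(1-t_i)^r/i^2$ is the integral of $h$ over the complement of a set of measure $\sum_it_i$. Therefore
$$F(\tau)\ge\int_0^\infty\max(\nu(\lambda)-\tau,\,0)\,d\lambda.$$
Integrating over $\tau$ gives $U_K\ge\frac12\int_0^\infty\nu(\lambda)^2\,d\lambda$.

Let $\lambda\ge r/K^2$. For each $t$, at least $\sqrt{r(1-t)^{r-1}/\lambda}-1$ indices $i\in[K]$ satisfy $h(i,t)>\lambda$. Integrating over $t$ gives $\nu(\lambda)\ge c/\sqrt\lambda-1$, where $c=2\sqrt r/(r+1)$. Consequently $\nu(\lambda)^2\ge c^2/\lambda-2c/\sqrt\lambda$. (If $c/\sqrt\lambda<1$, the right side is negative.) Integrating over $r/K^2\le\lambda\le r$, we obtain
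$$U_K\ge c^2\ln K-2c\sqrt r\ge c^2\ln K-4.\qquad\square$$

**PROOF OF THEOREM 1.** We have $V_K\le(1+\ln K)/r$. By Lemma 9,
$$\liminf_{K\to\infty}\frac{U_K}{V_K}\ge\frac{4r^2}{(r+1)^2}.$$
Choose $K$ large, then $\eta$ small, and apply Proposition 8. □

## 5. Larger Programs for Regular Graphs

We use the following theorem of [13]. For every $\alpha>0$ there is a $\gamma\in(0,1/2]$ such that, for large $N$, the Sherali–Adams relaxation of degree $N^{\alpha/2}$ approximates max cut within $1/2+\gamma$. Its polytope $Z$ is described by $\exp(O(N^{\alpha/2}\log N))$ inequalities and has a coordinate $z_{uv}$ for each pair of vertices. Every cut is represented by a point of $Z$ at which $z_{uv}$ indicates whether $u$ and $v$ are separated. For every $z\in Z$, every graph $G$ on $[N]$ has a cut with at least $(1/2+\gamma)\sum_{uv\in G}z_{uv}$ edges.

**PROOF OF THEOREM 3.** Let $h=\lfloor N/2\rfloor$. Add to the time-indexed relaxation a point $z\in Z$, the inequalities $y_{e,t}\ge y_{e,t+1}$, and, for every pair $e=uv$, the inequality
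$$z_{uv}\ge2(1-y_{e,h+1})-\sum_{t\le h}(x_{ut}+x_{vt}). \tag{12}$$
An ordering satisfies these when $z$ represents the cut formed by its first $h$ vertices. So this is a relaxation, and its size is at most $\exp(N^\alpha)$ for large $N$.

Let $G$ be $d$-regular with $m=dN/2$ edges. Take an optimal solution and define $\beta\in[0,1]$ by $\sum_{e\in G}y_{e,h+1}=\beta m$. For $t\le h+1$ we have $\sum_{e\in G}y_{et}\ge\max(m-d(t-1),\,\beta m)$. Hence
$$\mathbf{lp}(G)\ge mN\int_0^{1/2}\max(1-2\tau,\,\beta)\,d\tau=\frac{1+\beta^2}4\,mN. \tag{13}$$
If $\beta\ge\gamma/4$, we are done by comparing (13) with $\mathbf{opt}(G)\le m(N+1)/3$.

Suppose that $\beta<\gamma/4$. Summing (12) over the edges gives $\sum_{uv\in G}z_{uv}\ge(1-2\beta)m$. So some set $S$ cuts a fraction
$$c\ge(1/2+\gamma)(1-\gamma/2)\ge1/2+\gamma/2$$
of the edges. Put $p=|S|/N$ and $f=\mathbf 1_S-p$. By regularity, the average of $f(u)+f(v)$ over the edges $uv$ is 0, and the average of $f(u)f(v)$ is $p(1-p)-c/2\le-\gamma/4$.

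Give each vertex $v$ an independent random time in $[0,1]$ with distribution function $t+f(v)t(1-t)$, and order the vertices by time. These distribution functions sum to $Nt$. So, given that the earlier endpoint of an edge has time $t$, the expected position of that endpoint is at most $1+Nt$. The expected time of the earlier endpoint of $uv$ is
$$\int_0^1(1-t)^2\,(1-f(u)t)\,(1-f(v)t)\,dt.$$
Since $\int_0^1t^2(1-t)^2\,dt=1/30$, the average of this over the edges is at most $1/3-\gamma/120$. Thus $\mathbf{opt}(G)\le m+(1/3-\gamma/120)\,mN$, while $\mathbf{lp}(G)\ge mN/4$ by (13).

In both cases the ratio is at most $4/3-\varepsilon$ for large $N$, with $\varepsilon>0$ depending only on $\gamma$. □
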